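\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Fb}{\bar F}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\uni}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}

\title{On the Maximal Correlation between\\ Quantile and Dispersion Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Br\"autigam and Kratz showed that a sample quantile and the usual dispersion estimators of an iid sample are jointly asymptotically normal, with an explicit correlation $\rho$. We study the largest correlation between \emph{arbitrary} functions of the two estimators at sample size $n$. This maximal correlation is sensitive to events of arbitrarily small probability, and a central limit theorem does not control it. For densities with finite Fisher information and monotone tails, we prove that it converges to $|\rho|$ for every jointly asymptotically normal dispersion estimator if the tails are light, and for every convex one however heavy the tails are. For the sample variance and the mean absolute deviation we find the limit without any moment condition. The median absolute deviation also obeys the theorem at every quantile other than the median. At the median there is a phase transition: for lognormal samples of odd size, the limit is $|\rho|<1$ if the coefficient of variation is at most one, and $1$ otherwise. We also treat the location-scale quantile estimator, and the dependence of a sample quantile on all the spacings at once.

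\bigskip
\noindent\emph{2020 AMS classification}: 62H20; 62G30; 60F05
\end{abstract}

\section{Introduction and Notation}

A quantile estimate and a dispersion estimate computed from the same data are dependent. For independent and identically distributed (iid) observations, dependence of this kind has been described through central limit theorems. Lin, Wu and Ahmad \cite{Lin} treated quantiles and the mean. Falk \cite{Falk} proved that, under symmetry, the median and the median absolute deviation (MedianAD) are asymptotically independent. DasGupta and Haff \cite{DH} treated the interquartile range and the standard deviation. Br\"autigam and Kratz \cite{BK} gave a systematic account for two quantile estimators, paired with the variance, the mean absolute deviation (MAD), higher absolute central moments and the MedianAD. They observed that applying fixed smooth functions $h_1,h_2$ with non-zero derivatives changes the correlation $\rho$ of the limit law at most in sign. Their motivation came from risk management \cite{BDK}, where the quantile is a Value-at-Risk and the dispersion is a volatility.

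That invariance holds because a fixed smooth function is almost linear on an interval of length $O(n^{-1/2})$. It leaves open how dependent functions of the two estimators can be. Indicators of stress events, for example, are not smooth, change with $n$, and live outside the range of the normal approximation. The quantity that answers the question is the maximal correlation of Gebelein \cite{Geb} and R\'enyi \cite{Ren},
\[
R(U,V)=\sup_{h_1,h_2}\Cor\big(h_1(U),h_2(V)\big),
\]
where the supremum runs over all Borel functions giving finite positive variances. For a bivariate normal pair, $R=|\rho|$ \cite{Lan}. Does the maximal correlation of the two estimators converge to that of their normal limit?

Weak convergence yields only $\liminf R\ge|\rho|$, and convergence in total variation yields no more. A single non-trivial event that can be recognized from each variable, however rare, forces $R=1$; see \cite{BryDK} for other counter-intuitive behaviour. Exact values are known for pairs with special structure, such as two order statistics \cite{SM} or two partial sums \cite{DKS}. We know of no earlier limit theorem for the maximal correlation between a sample quantile and a dispersion estimator, even for Gaussian data.

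We prove such a theorem. Its main feature is that it uses almost nothing about the form of the dispersion estimator: equivariance suffices for light tails, and equivariance with convexity suffices for arbitrary tails. Thus $\rho$ bounds the correlation of all functions at once, rare events included. We also exhibit natural pairs that are asymptotically normal with $|\rho|<1$ although their maximal correlation tends to one.

Section~\ref{sec:main} states and discusses the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\medskip
\noindent{\bf\large Notation}
\smallskip

\noindent
Let $X,X_1,\dots,X_n$ be iid with density $f$ and distribution function $F$, and put $\Fb=1-F$. The order statistics are $X_{(1)}\le\dots\le X_{(n)}$, and $\Delta_n=(X_{(i+1)}-X_{(i)})_{1\le i<n}$ is the vector of spacings. We fix $p\in(0,1)$ and write $q=F^{-1}(p)$ and $q_n=X_{(\lceil np\rceil)}$. The standard normal law is $\gamma$, with distribution function $\Phi$ and density $\phi$. The total variation distance is $\TV$, and `whp' means with probability tending to one.

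A \emph{dispersion estimator} is a permutation-invariant Borel function $D_n:\R^n\to[0,\infty)$, not identically zero, such that
\[
D_n(ax_1+b,\dots,ax_n+b)=aD_n(x_1,\dots,x_n)\qquad(a>0,\ b\in\R).
\]
An estimator $\hat q_n$ is \emph{equivariant} if the same transformation sends it to $a\hat q_n+b$. Convex dispersion estimators include Gini's mean difference and
\[
\hat m_{r,n}=\Big(\frac1n\sum_{i=1}^n|X_i-\bar X_n|^r\Big)^{1/r},\qquad r\ge1 .
\]
Here $\hat m_{1,n}$ is the sample MAD and $\hat m_{2,n}$ is a multiple of the sample standard deviation $\hat\sigma_n$. Since $R$ is invariant under one-to-one maps, results for $\hat m_{2,n}$ apply to the sample variance. The sample MedianAD $\hat\xi_n$ is the median of the $|X_i-\hat\nu_n|$, where $\hat\nu_n$ is the sample median; for even $n$, a median is the average of the two central values. It is not convex.

Let $\hat q_n$ have continuous distribution function $G_n$. Its normal score $Z_n=\Phi^{-1}(G_n(\hat q_n))$ has law $\gamma$, and the square-integrable functions of $\hat q_n$ are the variables $h(Z_n)$ with $h\in L^2(\gamma)$. For a statistic $V_n$ put
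\[
Q_n(h)=\E\big[\E[h(Z_n)\mid V_n]^2\big],\qquad Q_\rho(h)=\sum_{j\ge0}\rho^{2j}\langle h,H_j\rangle^2,
\]
where the $H_j$ are the orthonormal Hermite polynomials. By Mehler's formula, $Q_\rho$ is the corresponding form for a normal pair with correlation $\rho$ \cite{Lan}. We write
\begin{equation}\label{eq:uni}
(\hat q_n,V_n)\uni\rho\qquad\text{if}\qquad\sup_{\|h\|\le1}|Q_n(h)-Q_\rho(h)|\longrightarrow0 ,
\end{equation}
the norm being that of $L^2(\gamma)$. As $R(\hat q_n,V_n)^2$ is the supremum of $Q_n(h)$ over centred $h$ of norm one, \eqref{eq:uni} implies $R(\hat q_n,V_n)\to|\rho|$.

\section{Asymptotic Maximal Correlation of Quantile and Dispersion Estimators}\label{sec:main}

We use the following conditions on the parent law.
\begin{itemize}
\item[$(I)$] $f$ is absolutely continuous on $\R$ and $\int(1+x^2)f'(x)^2/f(x)\,dx<\infty$. We put $I=\int f'^2/f$.
\item[$(U)$] $\{f>0\}$ is an interval, and $f$ is non-decreasing near its left end and non-increasing near its right end.
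\item[$(E)$] $f\ge cF\Fb$ for some $c>0$.
\item[$(G)$] $f$ is positive and $C^2$, $(\log f)''$ is bounded below, and $F^{-1}\circ\Phi$ is Lipschitz.
\end{itemize}
Condition $(I)$ says that the Fisher information for location and scale is finite. Conditions $(I)$ and $(U)$ require no moments. They hold for the normal, logistic, Laplace, Student and lognormal laws. Condition $(E)$ makes the tails decay at least exponentially, and holds for all log-concave densities. Condition $(G)$ holds for finite mixtures of normal laws and is used only in Section~\ref{ssec:ls}.

On the estimators we assume an ordinary central limit theorem:
\begin{itemize}
\item[$(N)$] $\sqrt n\,(\hat q_n-q_0,\;D_n-D)\overset{d}{\to}\mathcal N(0,\Sigma)$ for some constants $q_0\in\R$ and $D>0$.
\end{itemize}
Under $(I)$ the matrix $\Sigma$ is automatically non-singular (Lemma~\ref{lem:tv}). We denote its correlation by $\rho$, so that $|\rho|<1$.

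\subsection{Historical Estimation}\label{ssec:hist}

Here the quantile is estimated by the sample quantile $q_n$. The main result is the following.

\begin{theorem}\label{th:main}
Assume $(I)$ and $(U)$, and let $D_n$ be dispersion estimators such that $(q_n,D_n)$ satisfies $(N)$. If $(E)$ holds, or if every $D_n$ is convex, then $(q_n,D_n)\uni\rho$. In particular,
\[
\lim_{n\to\infty}\ \sup_{h_1,h_2}\Cor\big(h_1(q_n),h_2(D_n)\big)=|\rho| .
\]
\end{theorem}

Under $(E)$, not even continuity of $D_n$ is needed. The theorem then applies to the interquartile range, to M-estimators of scale and to the estimators of \cite{RC}, whenever their central limit theorems hold.

For absolute central moments we can dispense with $(N)$. When $\E|X|^r<\infty$, let $\mu=\E X$ and
\[
g_r(x)=|x-\mu|^r-rx\,\E\big[|X-\mu|^{r-1}\sgn(X-\mu)\big].
\]
For integer $r$ with $\E|X|^{2r}<\infty$, and under $(I)$ and $(U)$, Theorems 1 and 7 of \cite{BK} give $(N)$ for $(q_n,\hat m_{r,n})$, with correlation $\rho_r=\Cor(\1_{\{X>q\}},g_r(X))$.

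\begin{theorem}\label{th:mom}
Assume $(I)$ and $(U)$, and let $r\ge1$ be an integer. Then
\[
(q_n,\hat m_{r,n})\uni\begin{cases}\rho_r&\text{if }\E|X|^{2r}<\infty,\\ 0&\text{otherwise.}\end{cases}
\]
\end{theorem}

In the second case no domain of attraction is assumed. Without a fourth moment, for instance, all functions of the sample variance are asymptotically uncorrelated with all functions of the sample quantile, uniformly.

We turn to the MedianAD. Let $\nu$ be the median of $X$ and $\xi$ that of $|X-\nu|$. Under $(I)$ and $(U)$, Theorem 2 of \cite{BK} and its proof give $(N)$ for $(q_n,\hat\xi_n)$, with correlation
\[
\rho_\xi=\Cor\Big(\1_{\{X>q\}},\ \frac{f(\nu+\xi)-f(\nu-\xi)}{f(\nu)}\1_{\{X\le\nu\}}-\1_{\{|X-\nu|\le\xi\}}\Big).
\]

\begin{theorem}\label{th:med}
Assume $(I)$ and $(U)$.
\begin{itemize}
\item[(a)] If $p\ne1/2$, or if $(E)$ holds, then $(q_n,\hat\xi_n)\uni\rho_\xi$.
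\end{itemize}
Now let $p=1/2$ and let $n$ run through the odd integers, so that $q_n=\hat\nu_n$.
\begin{itemize}
\item[(b)] Let $f$ be even and positive, and let $xf'(x)/f(x)$ be bounded and tend to $-1-\alpha$ as $x\to\infty$, where $\alpha>0$. Then $(\hat\nu_n,\hat\xi_n)\uni0$.
\item[(c)] If $\log X\sim\mathcal N(0,v)$, then
\[
\lim_{n\to\infty} R(\hat\nu_n,\hat\xi_n)=\begin{cases}|\rho_\xi|<1&\text{if }v\le\log2,\\ 1&\text{if }v>\log2.\end{cases}
\]
\end{itemize}
\end{theorem}

For symmetric laws, (a) and (b) strengthen Falk's asymptotic independence to all functions at once. The threshold in (c) is where the coefficient of variation $\sqrt{e^v-1}$ equals one. The central limit theorem shows no change at this point.

The next result bounds the dependence of $q_n$ on any collection of dispersion estimators, since all of them are functions of the spacings.

\begin{theorem}\label{th:spac}
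Assume $(I)$, $(U)$ and $(E)$. Then
\[
(q_n,\Delta_n)\uni\sqrt{1-e(p)},\qquad\text{where}\quad e(p)=\frac{f(q)^2}{p(1-p)\,I}.
\]
\end{theorem}

The number $e(p)$ is the asymptotic efficiency of $q_n$ as an estimator of location.

\subsection{Location-Scale Quantile}\label{ssec:ls}

The second quantile estimator of \cite{BK} has the form $\bar X_n+c\hat\sigma_n$. It behaves like $q_n$ for Gaussian-type tails and quite differently for heavy ones.

\begin{theorem}\label{th:ls}\leavevmode
\begin{itemize}
\item[(a)] Assume $(I)$ and $(G)$. Let $\hat q_n$ be equivariant, and Lipschitz for the Euclidean norm with constant $O(n^{-1/2})$. If $D_n$ are dispersion estimators and $(N)$ holds, then $(\hat q_n,D_n)\uni\rho$.
\item[(b)] If $\P(|X|>x)$ is regularly varying with index $-\alpha<0$ and $c\ne0$, then $R(\bar X_n+c\hat\sigma_n,\hat\sigma_n)\to1$.
\end{itemize}
\end{theorem}

The estimator $\bar X_n+c\hat\sigma_n$ satisfies the Lipschitz condition, and Propositions 3 and 4 of \cite{BK} give $(N)$ when it is paired with the standard deviation, the MAD or the MedianAD. The average of the $\lceil n(1-p)\rceil$ largest observations, which estimates the Expected Shortfall, also satisfies the Lipschitz condition.

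\subsection{Discussion}

\paragraph{Remarks -} Suppose $(\hat q_n,D_n)\uni\rho$ with $|\rho|<1$.
\begin{itemize}
\item[-] If $0<\P(\hat q_n\in A_n)\to0$, at whatever speed, then uniformly in $B$
\[
\P(\hat q_n\in A_n,\,D_n\in B)=o\Big(\sqrt{\P(\hat q_n\in A_n)\,\P(D_n\in B)}\Big).
\]
Indeed, normalized indicators of sets of vanishing probability tend weakly to zero, and $Q_\rho$ is compact. In particular, the tail dependence coefficients of the two estimators, computed at fixed $n$, tend to zero as $n\to\infty$.
\item[-] Let $\hat q_n'$ be computed on an independent sample. The correlation of $h_1(\hat q_n')-h_1(\hat q_n)$ with $h_2(D_n)$ is $-\Cor(h_1(\hat q_n),h_2(D_n))/\sqrt2$. Its infimum over all $h_1,h_2$ therefore tends to $-|\rho|/\sqrt2$. For iid data, this bounds every variant of the correlation between log-ratios of quantiles and volatility measured in \cite{BDK}.
\end{itemize}

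\paragraph{Conditions on the underlying distribution -} Theorem~\ref{th:med}(c) shows that Theorem~\ref{th:main} fails if both $(E)$ and convexity are dropped. Proposition~\ref{prop:lac} below shows that it fails for the sample variance if $(U)$ is dropped. Condition $(I)$ is what lets us treat all estimators at once. It excludes densities with jumps, such as the uniform and the exponential, and we do not claim that it is necessary for any particular estimator.

\paragraph{Methods -} The proof uses the two symmetries of $D_n$. Together they turn weak convergence into convergence in total variation, an idea found in Boos \cite{Boos}. This handles each fixed function $h$. Translation invariance then shows that $D_n$ cannot see rapid oscillations of $h$.

The main difficulty is with functions supported in the tails of $q_n$, where the estimates must hold arbitrarily far out. We reduce it to a testing problem: a test based on $D_n$, of level $\P(q_n\ge x)$, should have almost no power against the conditional law given $q_n=x$. The reduction combines the Cauchy--Schwarz inequality with the representation of $Q_n$ by two conditionally independent copies, which is familiar from the Gibbs sampler \cite{LWK}. To bound the power, we lower the observation at $x$ slightly and adjust the others so that $D_n$ keeps its value. For light tails the adjustment is a translation. For convex estimators it is a dilation of the observations above $x$ by a factor $1+O(n^{-2})$.

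\section{Examples}\label{sec:ex}

\subsection{Gaussian and Student Samples}

Table~\ref{tab} gives the limits of the maximal correlation for the laws studied in \cite{BK}. The non-zero entries of the first three columns are the correlations $\rho$ tabulated there. For the Student(3) law and the variance, $\rho$ is undefined, and Theorem~\ref{th:mom} supplies the value $0$. For the two Student laws, replacing $q_n$ by the location-scale estimator changes the first column to $1$, by Theorem~\ref{th:ls}(b).

\begin{table}[h]
\centering
\caption{Limit of the maximal correlation with the sample quantile of order $p=0.95$.}\label{tab}
\medskip
\begin{tabular}{lcccc}\toprule
 & Variance & MAD & MedianAD & All spacings\\\midrule
Gaussian & 0.55 & 0.48 & 0.23 & 0.88\\
Student(5) & 0.43 & 0.51 & 0.23 & not covered\\
Student(3) & 0 & 0.48 & 0.23 & not covered\\\bottomrule
\end{tabular}
\end{table}

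For the Gaussian median, the limit is $0$ with each of the three estimators and $\sqrt{1-2/\pi}\approx0.60$ with the spacings. For the Laplace median $e(1/2)=1$, so the limit is $0$ even with the spacings.

\subsection{A Density without Monotone Tails}

Smoothness and moments cannot replace $(U)$.

\begin{proposition}\label{prop:lac}
Let $f(x)$ be proportional to $\sum_{j\ge1}e^{-j!}\phi(x-j!)$. Then $f$ is smooth and positive, satisfies $(I)$, and has moments of all orders. For $p>1/2$, however, $R(q_n,\hat\sigma_n)=1$ for all large $n$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

For a wide class of laws and estimators, the correlation found in \cite{BK} is the limit of the largest correlation between any two functions of the quantile and dispersion estimators. This is a stronger property than asymptotic normality, and it separates estimators that the central limit theorem treats alike. Under Student tails, the maximal correlation with the sample variance tends to a limit below one for the sample quantile, and to one for the location-scale estimator.

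We have not obtained rates of convergence. Nor have we classified the pair formed by the median and the MedianAD for all heavy-tailed laws; the lognormal threshold shows that the answer depends on fine properties of the tail.

{\small
\begin{thebibliography}{99}
\bibitem{Boos} {\sc Boos, D.} A converse to Scheff\'e's theorem. {\em Ann. Statist. 13} (1985), 423--427.
\bibitem{Bor} {\sc Borell, C.} The Brunn--Minkowski inequality in Gauss space. {\em Invent. Math. 30} (1975), 207--216.
\bibitem{BDK} {\sc Br\"autigam, M., Dacorogna, M., and Kratz, M.} Predicting risk with risk measures: an empirical study. {\em ESSEC Working Paper 1803} (2018).
\bibitem{BK} {\sc Br\"autigam, M., and Kratz, M.} On the dependence between functions of quantile and dispersion estimators. arXiv:1904.11871 (2019).
\bibitem{BryDK} {\sc Bryc, W., Dembo, A., and Kagan, A.} On the maximum correlation coefficient. {\em Theory Probab. Appl. 49} (2005), 132--138.
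\bibitem{DH} {\sc DasGupta, A., and Haff, L.} Asymptotic values and expansions for the correlation between different measures of spread. {\em J. Statist. Plann. Inference 136} (2006), 2197--2212.
\bibitem{DKS} {\sc Dembo, A., Kagan, A., and Shepp, L.} Remarks on the maximum correlation coefficient. {\em Bernoulli 7} (2001), 343--350.
\bibitem{Falk} {\sc Falk, M.} Asymptotic independence of median and MAD. {\em Statist. Probab. Lett. 34} (1997), 341--345.
\bibitem{Fel} {\sc Feller, W.} {\em An Introduction to Probability Theory and Its Applications, Vol.~II}, 2nd ed. Wiley, 1971.
\bibitem{Geb} {\sc Gebelein, H.} Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\em Z. Angew. Math. Mech. 21} (1941), 364--379.
\bibitem{Gho} {\sc Ghosh, J.} A new proof of the Bahadur representation of quantiles and an application. {\em Ann. Math. Statist. 42} (1971), 1957--1961.
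\bibitem{Lan} {\sc Lancaster, H.} Some properties of the bivariate normal distribution considered in the form of a contingency table. {\em Biometrika 44} (1957), 289--292.
\bibitem{Lin} {\sc Lin, P.-E., Wu, K.-T., and Ahmad, I.} Asymptotic joint distribution of sample quantiles and sample mean with applications. {\em Comm. Statist. Theory Methods 9} (1980), 51--60.
\bibitem{LWK} {\sc Liu, J., Wong, W., and Kong, A.} Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. {\em Biometrika 81} (1994), 27--40.
\bibitem{Ren} {\sc R\'enyi, A.} On measures of dependence. {\em Acta Math. Acad. Sci. Hungar. 10} (1959), 441--451.
\bibitem{RC} {\sc Rousseeuw, P., and Croux, C.} Alternatives to the median absolute deviation. {\em J. Amer. Statist. Assoc. 88} (1993), 1273--1283.
\bibitem{SM} {\sc Sz\'ekely, G., and M\'ori, T.} An extremal property of rectangular distributions. {\em Statist. Probab. Lett. 3} (1985), 107--109.
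\bibitem{vdV} {\sc van der Vaart, A.} {\em Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}
}

\appendix
\section*{APPENDIX}

Appendix~\ref{app:crit} contains a general criterion for \eqref{eq:uni}. Appendix~\ref{app:hist} applies it to the sample quantile, and Appendix~\ref{app:rest} contains the remaining proofs. We use repeatedly the standard bound for product densities
\begin{equation}\label{eq:hell}
\TV\Big(\bigotimes_i a_i,\bigotimes_i b_i\Big)^2\le\sum_i\big\|\sqrt{a_i}-\sqrt{b_i}\big\|_{L^2(\R)}^2 .
\end{equation}

\section{A Criterion for Uniform Convergence}\label{app:crit}

For $M,\delta>0$ fix a partition of $[-M,M]$ into finitely many intervals, called cells, of length at most $\delta$. Let $\mathcal S_{M,\delta}\subset L^2(\gamma)$ be the span of their indicators. Fix regular versions of the conditional laws of $\hat q_n$ given $V_n$ and of $V_n$ given $\hat q_n$, and put $r_n(x,v)=\P(\hat q_n\ge x\mid V_n=v)$. Consider three conditions.
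\begin{itemize}
\item[(A1)] $Q_n(h)\to Q_\rho(h)$ for every bounded Lipschitz $h$.
\item[(A2)] For all $M,\eps>0$ there is $\delta>0$ such that, for large $n$, $Q_n(h)\le\eps\|h\|^2$ for all $h\perp\mathcal S_{M,\delta}$ vanishing outside $[-M,M]$.
\item[(A3)] Whenever $0<\P(\hat q_n\ge x_n)\to0$,
\[
\kappa_n:=\E[r_n(x_n,V_n)\mid\hat q_n=x_n]\longrightarrow0,
\]
and the same holds with $-\hat q_n$ in place of $\hat q_n$.
\end{itemize}

\begin{lemma}\label{lem:crit}
Suppose that (A1) holds for $V_n$, and that (A2) and (A3) hold for $V_n$ or for a statistic of which $V_n$ is a function. Then $(\hat q_n,V_n)\uni\rho$.
\end{lemma}

\begin{proof}
The functional $\sqrt{Q_n}$ is a seminorm bounded by $\|\cdot\|$. Hence (A1) extends to all $h\in L^2(\gamma)$. Also, $Q_n$ can only decrease when $V_n$ is replaced by a function of $V_n$. For the upper bounds that follow, we may therefore assume that $V_n$ itself satisfies (A2) and (A3).

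Let $\eps>0$. By (A3) there is $M$ such that, for large $n$, $\E[r_n(x,V_n)\mid\hat q_n=x]\le\eps^2$ for all $x$ with $0<\P(\hat q_n\ge x)\le1-\Phi(M)$. Otherwise a sequence violating (A3) could be selected. Let $Z_n'$ be a conditionally independent copy of $Z_n$ given $V_n$. Then $\P(Z_n'\ge Z_n\mid Z_n)\le\eps^2$ on $\{Z_n>M\}$. If $h$ vanishes on $(-\infty,M]$, exchangeability and the Cauchy--Schwarz inequality give
\begin{align*}
Q_n(h)=\E[h(Z_n)h(Z_n')]&\le2\,\E\big[|h(Z_n)h(Z_n')|\1_{\{Z_n'\ge Z_n\}}\big]\\
&\le2\,\E\big[h(Z_n)^2\1_{\{Z_n'\ge Z_n\}}\big]^{1/2}\|h\|\le2\eps\|h\|^2 .
\end{align*}
After enlarging $M$, the same holds in the left tail. Choose $\delta$ by (A2). Splitting $h$ into its central part and its two tails, we get $\sqrt{Q_n(h)}\le4\sqrt\eps\,\|h\|$ for all $h\perp\mathcal S_{M,\delta}$ and large $n$. By (A1), $Q_\rho$ obeys the same bound. On the unit ball of the finite-dimensional space $\mathcal S_{M,\delta}$, the convergence in (A1) is uniform. Hence $\limsup_n\sup_{\|h\|\le1}|\sqrt{Q_n(h)}-\sqrt{Q_\rho(h)}|\le8\sqrt\eps$.
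\end{proof}

\begin{lemma}\label{lem:tv}
Assume $(I)$. If $\hat q_n$ is equivariant, $D_n$ is a dispersion estimator and $(N)$ holds, then $\Sigma$ is non-singular and (A1) holds for $V_n=D_n$.
\end{lemma}

\begin{proof}
Put $W_n=\sqrt n(\hat q_n-q_0)$ and $Y_n=\sqrt n\log(D_n/D)$. The event $\{D_n=0\}$ has vanishing probability and can be ignored. By $(N)$, $(W_n,Y_n)$ converges weakly to a normal pair $(W,Y)$.

Apply the map $x\mapsto q_0+e^{b/\sqrt n}(x-q_0)+a/\sqrt n$ to every observation, where $|a|,|b|\le\delta\le1$. This sends $(W_n,Y_n)$ to $(e^{b/\sqrt n}W_n+a,\,Y_n+b)$. By $(I)$, $(1+|x|)(\sqrt f)'\in L^2(\R)$, so the square root of the density moves by at most $C\delta/\sqrt n$ in $L^2(\R)$. By \eqref{eq:hell}, the law of the sample moves by at most $C\delta$ in total variation.

Now draw $(a,b)$ independently of the sample from a continuous density $\chi$ supported in $[-\delta,\delta]^2$. The transformed pair has density
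\[
(w,y)\mapsto\E\,\chi\big(w-e^{(y-Y_n)/\sqrt n}W_n,\;y-Y_n\big),
\]
which converges pointwise to the density $\E\,\chi(w-W,y-Y)$, and hence in $L^1$ by Scheff\'e's lemma. As $\delta$ is arbitrary, the laws of $(W_n,Y_n)$ form a Cauchy sequence in total variation, and their limit is absolutely continuous. This limit is the law of $(W,Y)$, so $\Sigma$ is non-singular.

Let $c^2=\Var W$. Then $Z_n-W_n/c\to0$ in probability, so for bounded Lipschitz $h$ we may replace $h(Z_n)$ by $h(W_n/c)$. Finally,
\[
\E\big[\E[h(W_n/c)\mid Y_n]^2\big]=\sup_{|g|\le\sup|h|}\E\big[2h(W_n/c)g(Y_n)-g(Y_n)^2\big],
\]
and the right-hand side is continuous in total variation. Its limit is $Q_\rho(h)$.
\end{proof}

\section{Proofs of Subsection~\ref{ssec:hist}}\label{app:hist}

In this appendix $(I)$ and $(U)$ hold, and $V_n$ is a function of $\Delta_n$. We write $q_n=X_{(k)}$ and $m=n-k$, and allow any $k=np+O(1)$. The left-tail half of (A3) is then the right-tail half for the sample $(-X_i)$, with $1-p$ in place of $p$. So we treat the right tail.

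Given $q_n=x$, the sample is distributed, up to order, as $(L,x,x+T)$. Here $L$ consists of $k-1$ iid variables with density $f\1_{(-\infty,x)}/F(x)$. The vector $T$ is independent of $L$ and consists of $m$ iid excesses with density $f(x+\cdot)/\Fb(x)$ on $(0,\infty)$. We always use this version of the conditional law, and we call the observation at $x$ the \emph{pivot}.

To verify (A3), fix a sequence $x=x_n$ as in that condition, and regard $g=r_n(x_n,V_n)$ as a symmetric function of the sample. Then
\begin{equation}\label{eq:test}
0\le g\le1,\qquad\E g=\P(q_n\ge x),\qquad\kappa_n=\E\,g(L,x,x+T).
\end{equation}
Put $s=\Fb(x)$ and $\ell=s/f(x)$. In proving $\kappa_n\to0$ we may pass to subsequences freely.

\subsection{Consequences of Translation Invariance}

\begin{lemma}\label{lem:centre}
Condition (A2) holds. Moreover, $\kappa_n\to0$ if $s$ stays bounded away from zero.
\end{lemma}

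\begin{proof}
{\it Step 1: Continuity of the conditional law.} A translation by $t$ moves $\sqrt f$ by at most $|t|\sqrt I/2$ in $L^2(\R)$. Restrict to a half-line and normalize, using $\|a/\|a\|-b/\|b\|\|\le2\|a-b\|/\|a\|$. Applying \eqref{eq:hell} to the differences between the observations and the pivot, we obtain, for $y,y'\in\{f>0\}$,
\begin{equation}\label{eq:shift}
\TV\big(\mathcal L(\Delta_n\mid q_n=y),\,\mathcal L(\Delta_n\mid q_n=y')\big)\le|y-y'|\sqrt{\frac{nI}{F(y)\Fb(y)}} .
\end{equation}

{\it Step 2: The centre.} Since $\sqrt n(q_n-q)$ is asymptotically normal, each cell for $Z_n$ corresponds, for large $n$, to an interval for $q_n$ that is close to $q$ and has length at most $C\delta/\sqrt n$. By \eqref{eq:shift} and maximal coupling we can construct $\tilde V_n$ with the following properties. Given $Z_n=z\in[-M,M]$, it has the law of $V_n$ given that $Z_n$ lies in the cell of $z$, and it differs from $V_n$ with probability at most $C'\delta$. On $\{|Z_n|>M\}$ it equals $V_n$.

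Then $\tilde V_n$ and $V_n$ have the same law, and $\E[h(Z_n)\mid\tilde V_n]=0$ for $h$ as in (A2). For any $u$ with $\E u(V_n)^2\le1$,
\[
\big|\E[h(Z_n)u(V_n)]\big|=\big|\E\big[h(Z_n)\1_{\{V_n\ne\tilde V_n\}}(u(V_n)-u(\tilde V_n))\big]\big|\le2\sqrt{C'\delta}\,\|h\| .
\]
Thus $Q_n(h)\le4C'\delta\|h\|^2$.

{\it Step 3: $s$ bounded away from zero.} Now $x$ stays in a compact subset of $\{f>0\}$ and $\sqrt n(F(x)-p)\to\infty$. Fix $\delta>0$. By \eqref{eq:test} and \eqref{eq:shift},
\begin{equation}\label{eq:mod}
\P(q_n\ge x)\ge\P(x-\delta/\sqrt n\le q_n<x)\,(\kappa_n-C\delta).
\end{equation}
We have $F(x-\delta/\sqrt n)\le F(x)-c\delta/\sqrt n$ for some $c>0$. The variable $F(q_n)$ has a Beta law with log-concave survival function $B_n$, so the ratio $B_n(u-c\delta/\sqrt n)/B_n(u)$ is non-decreasing in $u$. At $u=p+A/\sqrt n$ this ratio converges to a ratio of normal tails, which tends to infinity with $A$. Hence $\P(q_n\ge x-\delta/\sqrt n)/\P(q_n\ge x)\to\infty$, and \eqref{eq:mod} gives $\limsup\kappa_n\le C\delta$. Let $\delta\to0$.
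\end{proof}

From now on $s\to0$. Fix $K>0$, define $x'<x$ by $\Fb(x')=s(1+K/m)$, and put $t_n=x-x'$. For large $n$, $f$ is non-increasing on $[x',\infty)$. Hence
\begin{equation}\label{eq:window}
t_n\le K\ell/m,\qquad\text{and also}\qquad\P(\max L\ge x')\le\frac{kKs}{mF(x)}\to0 .
\end{equation}
Let $X^*$ be independent of $(L,T)$, with the law of $X$ given $x'<X<x$.

\begin{lemma}\label{lem:far}
If $s\to0$, then
\begin{equation}\label{eq:star}
\E\,g(L,X^*,x+T)\le\frac2K+o(1),\qquad\E\,g(L,X^*,X^*+T)\le\frac2K+o(1).
\end{equation}
If moreover $\ell=o(\sqrt n)$, then $\kappa_n\to0$.
\end{lemma}

\begin{proof}
Let $c_n=n!/((k-1)!\,m!)$. By symmetry of $g$,
\begin{equation}\label{eq:dens}
\E g=c_n\int_{\max l<y<\min z}g(l,y,z)\,f(y)\prod_{i=1}^{k-1}f(l_i)\prod_{j=1}^mf(z_j)\,dl\,dy\,dz .
\end{equation}
For large $n$, the function $(1-w)^{k-1}w^{m/2}$ increases on $(0,s)$. Therefore
\begin{equation}\label{eq:gain}
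\E g=c_n\int_0^s(1-w)^{k-1}w^m\,dw\le c_nF(x)^{k-1}\frac{2s^{m+1}}m=\frac2K\,c_nF(x)^{k-1}s^m\int_{x'}^xf .
\end{equation}
Restrict \eqref{eq:dens} to $\max l<x'<y<x<\min z$ and compare with \eqref{eq:gain}. This gives
\[
\E\big[g(L,X^*,x+T)\1_{\{\max L<x'\}}\big]\le2/K,
\]
and \eqref{eq:window} yields the first bound. For the second, restrict only to $\max l<x'<y<x$, write $z_j=y+u_j$, and use $f(y+u_j)\ge f(x+u_j)$.

By translation invariance, $g(L,x-t,x-t+T)=g(L+t,x,x+T)$. Given $\max L<x-t$, the coordinates of $L+t$ are iid with density $f(\cdot-t)\1_{(-\infty,x)}/F(x-t)$. As in \eqref{eq:shift}, for $0\le t\le t_n$ we get
\[
\TV\big(\mathcal L(L+t),\mathcal L(L)\big)\le\P(\max L\ge x')+t_n\sqrt{nI/F(x)} .
\]
If $\ell=o(\sqrt n)$, this tends to zero by \eqref{eq:window}. The second bound in \eqref{eq:star} then gives $\limsup\kappa_n\le2/K$, and $K$ is arbitrary.
\end{proof}

If $\{f>0\}$ has a finite right end $b$, then $\ell\le b-x$ for large $n$. So only the following case of (A3) remains:
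\begin{equation}\label{eq:heavy}
x\to\infty,\qquad x'\to\infty,\qquad\ell\ge c\sqrt n\ \text{ for some }c>0 .
\end{equation}

\subsection{Light Tails and Convex Estimators}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{lem:crit}--\ref{lem:far}, it suffices to prove $\kappa_n\to0$ in case \eqref{eq:heavy}. Under $(E)$, $\ell$ is bounded and this case does not occur. So let $D_n$ be convex, and write $g=\tilde g(D_n)$.

{\it Step 1: Representation by spacings.} Being convex and positively homogeneous, $D_n$ is the support function of a compact convex set. This set is permutation-invariant and lies in $\{a:\sum a_i=0\}$. For an ordered sample, the rearrangement inequality lets us restrict the maximum to $a_1\le\dots\le a_n$. Summation by parts with $\psi_i=\sum_{j>i}a_j$ gives
\begin{equation}\label{eq:supp}
D_n=\max_{\psi\in\Psi}\sum_{i=1}^{n-1}\psi_i\,(X_{(i+1)}-X_{(i)}),
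\end{equation}
where $\Psi$ is a compact set of concave sequences with $\psi_0=\psi_n=0$. Concavity implies $\psi\ge0$ and
\begin{equation}\label{eq:conc}
\frac{\psi_k}n\le\psi_i\le n\psi_k\ \ (0<i<n),\qquad
\psi_i\ge\frac{n-i}m\,\psi_k\ \ (i\ge k),\qquad
|\psi_k-\psi_{k-1}|\le\frac{\psi_k}{\min(k,m)} .
\end{equation}
Put $\psi^*=\max_\Psi\psi_k>0$. By the first inequalities in \eqref{eq:conc}, any $\psi$ attaining the maximum in \eqref{eq:supp} at a non-constant sample has $\psi_k\ge\psi^*/n^2$.

{\it Step 2: A radial variable.} The excesses have a non-increasing density bounded by $1/\ell$. By Khintchine's theorem \cite[V.9]{Fel}, we may write $T_j=A_jU_j$, with $U_j$ uniform on $(0,1)$ and all the variables independent. Put $\zeta=\max_jU_j$ and $w=T/\zeta$. Then $\zeta$ has density $mu^{m-1}$ on $(0,1)$ and is independent of $w$. Each $T_j$ is stochastically larger than a uniform variable on $(0,\ell)$, and $w_j\ge T_j$. Hence whp
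\begin{equation}\label{eq:good}
\bar w:=\frac1m\sum_jw_j\ge\frac\ell3\qquad\text{and}\qquad\max L<x' .
\end{equation}

{\it Step 3: Lowering the pivot amounts to a small dilation.} Fix $(L,w,X^*)$ satisfying \eqref{eq:good}, and for $u>0$ set
\[
d_0(u)=D_n(L,x,x+uw),\qquad d_1(u)=D_n(L,X^*,x+uw).
\]
By \eqref{eq:supp}, $d_0(u)=\max_\psi(\alpha_\psi+u\beta_\psi)$ and $d_1(u)=\max_\psi(\alpha_\psi+e_\psi+u\beta_\psi)$. Here $\alpha_\psi$ is the contribution of the spacings of $(L,x)$, and, with $w_{(0)}=0$,
\[
\beta_\psi=\sum_{j=0}^{m-1}\psi_{k+j}(w_{(j+1)}-w_{(j)}),\qquad e_\psi=(x-X^*)(\psi_k-\psi_{k-1}).
\]
By \eqref{eq:conc}, $\beta_\psi\ge\psi_k\bar w$. Together with \eqref{eq:window}, \eqref{eq:conc} and \eqref{eq:good}, this gives
\[
|e_\psi|\le\eta\beta_\psi,\qquad\eta:=\frac{3K}{m\min(k,m)}=O(n^{-2}).
\]
Consequently
\begin{equation}\label{eq:sand}
d_0(u-\eta)\le d_1(u)\le d_0(u+\eta)\qquad(u>\eta).
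\end{equation}
Both functions are convex. By Step 1, their right derivatives $d_0'$ and $d_1'$ lie between $\psi^*w_{(m)}/n^3$ and $n\psi^*w_{(m)}$.

{\it Step 4: Change of variables.} For large $n$, $\tau=d_1^{-1}\circ d_0$ is well defined on $(1/2,1-\eta)$. It is increasing and bi-Lipschitz, and $|\tau(u)-u|\le\eta$. By convexity and \eqref{eq:sand},
\[
d_1'(\tau(u))\le\frac{d_1(\tau(u)+\eta)-d_1(\tau(u))}\eta\le\frac{d_0(u+3\eta)-d_0(u)}\eta\le3d_0'(u+3\eta).
\]
Thus $\tau'\ge1/6$ almost everywhere on $J=\{u\in(1/2,1-\eta):d_0'(u+3\eta)\le2d_0'(u)\}$. The function $\log_2d_0'$ is non-decreasing with total increase at most $4\log_2n$, so
\[
\int_{1/2}^1\log_2\frac{d_0'(u+3\eta)}{d_0'(u)}\,du\le12\eta\log_2n .
\]
It follows that $\P(\zeta\notin J)\le2^{-m}+m\eta(1+12\log_2n)\to0$. On $J$ we also have $(u/\tau(u))^{m-1}\le(1-2\eta)^{-m}\le2$ for large $n$. Therefore
\[
\int_J\tilde g(d_0(u))\,mu^{m-1}du\le12\int_J\tilde g(d_1(\tau(u)))\,m\tau(u)^{m-1}\tau'(u)\,du\le12\int_0^1\tilde g(d_1(u))\,mu^{m-1}du .
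\]
Averaging over $(L,w,X^*)$ and using \eqref{eq:star}, we obtain
\[
\kappa_n\le12\,\E\,g(L,X^*,x+T)+o(1)\le24/K+o(1).
\]
Since $K$ is arbitrary, $\kappa_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mom}]
If $\E|X|^{2r}<\infty$, Theorem~\ref{th:main} applies. Suppose $\E|X|^{2r}=\infty$ and write $D_n=\hat m_{r,n}$. The proofs of (A2) and (A3) did not use $(N)$, so it remains to prove (A1) with $\rho=0$.

{\it Step 1: Perturbations that leave $D_n$ almost unchanged.} For $\omega\in C_c^\infty(\{f>0\})$ put $b_\omega=-(f\omega)'/f$, which belongs to the space $L_0^2(F)$ of centred square-integrable functions. Let $D_n^\omega$ be the value of $D_n$ at the sample $(X_i+\omega(X_i)/\sqrt n)_i$. Call $\omega$ \emph{neutral} if $\sqrt n\log(D_n^\omega/D_n)\to0$ in probability. We claim that the $b_\omega$ with $\omega$ neutral are dense in $L^2_0(F)$.

First, a locally square-integrable function $u$ on $\{f>0\}$ with $\int u\,(f\omega)'=0$ for all $\omega$ is constant. Indeed, on each compact subinterval $f$ lies in $H^1$ and is bounded below, so the products $f\omega$ are dense in $H_0^1$ of that subinterval. In particular, the space of all $b_\omega$ is dense in $L^2_0(F)$.

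If $\E|X|^r=\infty$, then $2D_n\ge(n^{-2}\sum_{i,j}|X_i-X_j|^r)^{1/r}\to\infty$ almost surely, while $|D_n^\omega-D_n|\le2\sup|\omega|/\sqrt n$. So every $\omega$ is neutral.

If $\E|X|^r<\infty$, then $D_n$ has a positive limit. With $\chi(z)=r|z|^{r-1}\sgn z$ and $a_i=\omega(X_i)-n^{-1}\sum_j\omega(X_j)$,
\[
\sqrt n\big((D_n^\omega)^r-D_n^r\big)=\frac1n\sum_ia_i\int_0^1\chi\Big(X_i-\bar X_n+\frac{ua_i}{\sqrt n}\Big)du\ \overset{P}{\longrightarrow}\ \E[g_r'(X)\omega(X)]=\E[g_r(X)b_\omega(X)] .
\]
The limit follows from the law of large numbers, because $\chi$ is monotone and $\E[\chi(X-\mu+\eps)-\chi(X-\mu-\eps)]\to0$ as $\eps\to0$. The linear functional $b_\omega\mapsto\E[g_rb_\omega]$ is unbounded for the norm of $L^2(F)$. Otherwise it would be represented by some $u\in L^2(F)$, and $g_r-u$ would be constant, contradicting $\E|X|^{2r}=\infty$. An unbounded linear functional has a dense kernel, and the claim follows.

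{\it Step 2: Total variation.} Let $f_t$ be the density of $X+t\omega(X)$. For small $t$ we have $\sqrt{f_t}=(\sqrt f\circ\vartheta_t)\sqrt{\vartheta_t'}$, where $\vartheta_t$ is the inverse of $x\mapsto x+t\omega(x)$. By $(I)$, this family is differentiable in quadratic mean at $t=0$ with score $b_\omega$, and $(1+|x|)(\sqrt{f_t})'$ is bounded in $L^2(\R)$.

Let $\omega$ be neutral and let $\upsilon$ be uniform on $(0,\delta)$, independent of the sample. As in Lemma~\ref{lem:tv}, adding $\upsilon$ changes the laws of $\sqrt n\log D_n$ and of $\sqrt n\log D_n^\omega$ by at most $C\delta$ in total variation. The two smoothed laws are at distance at most $\E\min(1,\sqrt n|\log(D_n^\omega/D_n)|/\delta)$, which tends to zero. Since $\delta$ is arbitrary, the likelihood ratio $\Lambda_n=\prod_i(f_{1/\sqrt n}/f)(X_i)$ satisfies
\begin{equation}\label{eq:noinfo}
\E\big|\E[\Lambda_n\mid D_n]-1\big|=2\TV\big(\mathcal L(D_n^\omega),\mathcal L(D_n)\big)\to0 .
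\end{equation}

{\it Step 3: Conclusion.} Differentiability in quadratic mean gives \cite[Theorem 7.2]{vdV}
\[
\log\Lambda_n=n^{-1/2}\sum_ib_\omega(X_i)-\tfrac12\E b_\omega^2+o_P(1).
\]
The Bahadur representation \cite{Gho} gives $Z_n=n^{-1/2}\sum_ib(X_i)+o_P(1)$, with $b=(\1_{(q,\infty)}-(1-p))/\sqrt{p(1-p)}$. Let $e_t(z)=e^{tz-t^2/2}$. The variables $\Lambda_n$ and $e_t(Z_n)$ are non-negative with mean one, and converge jointly in law to lognormal variables with mean one. So they are uniformly integrable, and $\lim_n\E|\Lambda_n-e_t(Z_n)|$ is as small as we wish when $b_\omega$ is close to $tb$.

By Step 1 and \eqref{eq:noinfo}, $\E[h(Z_n)\mid D_n]\to\int h\,d\gamma$ in $L^1$ for every $h=e_t$. These functions span a dense subspace of $L^1(\gamma)$, so the same holds for all $h\in L^1(\gamma)$. For bounded $h$ the convergence also holds in $L^2$, which is (A1) with $\rho=0$.
\end{proof}

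\subsection{The MedianAD}

\begin{proof}[Proof of Theorem~\ref{th:med}]
For the statements of convergence to $\rho_\xi$, it again suffices to prove $\kappa_n\to0$ in case \eqref{eq:heavy}, which does not occur under $(E)$. In (b), $\rho_\xi=0$ by symmetry. In (c), the left end of the support is finite, so only the right tail needs attention.

\smallskip
\noindent{\sf Part 1 - The case $p\ne1/2$.} We show that whp $\hat\xi_n$ takes the same value at $(L,x,x+T)$ and at $(L,X^*,x+T)$. Then \eqref{eq:star} gives $\limsup\kappa_n\le2/K$, as required.

If $p>1/2$, choose $B$ with $p\,\P(|X|\le B)>1/2$. Whp more than $n/2+1$ coordinates of $L$ lie in $[-B,B]$. Then $|\hat\nu_n|\le B$ and $\hat\xi_n\le2B$, and neither changes when an observation moves within $(3B,\infty)$.

If $p<1/2$, let $j_1=\lfloor(n+1)/2\rfloor$ and $j_2=\lfloor(n+2)/2\rfloor$ be the central ranks. They exceed $k$ for large $n$, so lowering the pivot does not change $\hat\nu_n$. Let $N$ and $N'$ count the observations in $(x,2\hat\nu_n-x)$ and in $[2\hat\nu_n-x,2\hat\nu_n-x+t_n]$, respectively. On $\{\max L<x'\}$, lowering the pivot affects only the ordered absolute deviations of ranks $N+1,\dots,N+N'+1$. So $\hat\xi_n$ is unchanged unless
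\begin{equation}\label{eq:bad}
k-N'-2\le N-(j_2-k)\le k-1 .
\end{equation}
Condition on $X_{(1)},\dots,X_{(j_2)}$. The remaining observations are iid with the law of $X$ given $X>X_{(j_2)}$. The conditional mean of $N'$ is at most $nt_nf(x)/\Fb(X_{(j_2)})\le nKs/(m\Fb(X_{(j_2)}))$. Since $\Fb(X_{(j_2)})/s\to1/(2-2p)$ in probability, $N'=O_P(1)$. The variable $N-(j_2-k)$ is conditionally binomial with $n-j_2$ trials, and $k/(n-j_2)\to2p\in(0,1)$. By Stirling's formula, it takes any given value $k+O(1)$ with probability $O(n^{-1/2})$, whatever the success probability. Hence \eqref{eq:bad} has vanishing probability.

\smallskip
In the remaining parts $n=2m+1$, and $\hat\xi_n$ is the $m$-th smallest of the distances from the pivot to the other $2m$ observations.

\smallskip
\noindent{\sf Part 2 - Symmetric polynomial tails.} The density is regularly varying with index $-1-\alpha$, so $\Fb$ is regularly varying with index $-\alpha$ \cite[VIII.9]{Fel}. Let $\beta=\sup_y|1+yf'(y)/f(y)|$, and fix $\delta>0$ with $6\beta\delta<\log(3/2)$. Dilating a subset of $\R^n$ by $e^u$ changes its probability by a factor between $e^{-\beta n|u|}$ and $e^{\beta n|u|}$.

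Put $Y=\log\hat\xi_n$ and $J=(\log x-\delta,\log x+\delta)$, and let $A\subset J$ have Lebesgue measure $|A|$. Averaging over dilations with $u\in(0,\delta)$ and with $u\in(-2\delta,2\delta)$ gives, respectively,
\[
\P(q_n\ge x,\,Y\in A)\le e^{\beta n\delta}\,\P(q_n\ge x)\frac{|A|}\delta,\qquad
\P(Y\in A)\ge e^{-2\beta n\delta}\,\P(Y\in J)\frac{|A|}{4\delta}.
\]
Hence, for Lebesgue-almost every $y\in J$,
\begin{equation}\label{eq:post}
r_n(x,e^y)\le4e^{3\beta n\delta}\,\frac{\P(q_n\ge x)}{\P(Y\in J)} .
\end{equation}
We have $\P(q_n\ge x)\le\binom n{m+1}s^{m+1}$. Choose $B$ with $\P(|X|\le B)\ge3/4$. Consider the event that $m$ observations lie in $[-B,B]$ and that the other $m+1$ exceed $x$ in absolute value, do not all have the same sign, and do not all exceed $xe^{\delta/2}$ in absolute value. On it $|\hat\nu_n|\le B$ and $x-B\le\hat\xi_n\le xe^{\delta/2}+B$, so $Y\in J$ for large $n$. Its probability is at least $(1-o(1))\binom n{m+1}(2s)^{m+1}(3/4)^m$. The right-hand side of \eqref{eq:post} is therefore $O(e^{6\beta m\delta}(2/3)^m)$, which tends to zero.

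Given $q_n=x$, the variable $\hat\xi_n$ has a density. For $0<\eps<1$, the numbers of observations within $(1-\eps)x$ and $(1+\eps)x$ of the pivot, divided by $m$, tend in probability to $1-(2-\eps)^{-\alpha}<1$ and $2-(2+\eps)^{-\alpha}>1$. So $Y\in J$ whp under the conditional law, and $\kappa_n\to0$.

\smallskip
\noindent{\sf Part 3 - The lognormal law with $v\le\log2$.} Here $\ell\sim vx/\log x$. So \eqref{eq:heavy} gives $x\ge\sqrt n$ for large $n$, and $t_n=O(x/(n\log x))$. Work given $q_n=x$, and put $a=x-\hat\xi_n$. Let $\Omega$ be the event that $a-t_n\ge1$ and that no observation lies in $[a-t_n,a)$.

For $0<t<t_n$, lower by $t$ all the observations in $[a,\infty)$. On $\Omega$ this preserves the order and the value of $\hat\xi_n$. The map is a piecewise translation. It is injective, because the moved observations are those at or above $\hat\nu_n-\hat\xi_n$ in the new sample. It does not decrease any factor of the joint density, since $f$ decreases on $[1,\infty)$. Using these samples in \eqref{eq:dens}, with $y=x-t$, and comparing with \eqref{eq:gain}, we get $\E[g(L,x,x+T)\1_\Omega]\le2/K$. It remains to show that $\Omega$ holds whp.

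For $0<z<x$ let $N_L(z)=\#\{i:L_i\ge z\}$ and $N_T(z)=\#\{j:T_j>x-z\}$. Then $a\ge z$ if and only if $N_L(z)\ge N_T(z)$. Put $z_1=x/\log x$. The inequality $1-\Phi(u+h)\le e^{-uh}(1-\Phi(u))$, valid for $u,h\ge0$, gives
\[
\E N_T(z_1)=m\,\frac{\Fb(2x-z_1)}{\Fb(x)}\le m\,x^{-\log(2-1/\log x)/v}=O\big(nx^{-(\log2)/v}\big)=O(n/x).
\]
If $x/n\to\infty$, then whp $N_T(z_1)=0$ and so $a\ge z_1$. Moreover $t_n=o(z_1)$, and $\max L<z_1/2$ whp because $n\Fb(z_1/2)\to0$. So $\Omega$ holds whp.

Otherwise we may assume $x=O(n)$, so that $t_n\to0$. Put $\lambda=(n/x)\sqrt{\log x}$ and define $z_0$ by $m\Fb(z_0)=\lambda$. Then $\lambda\to\infty$, $\lambda=o(n)$, $z_0\to\infty$ and $z_0=n^{o(1)}\le z_1$. As $n\Fb(x)\to0$, we have $N_L(z_0)/\lambda\to1$ in probability, while $N_T(z_0)\le N_T(z_1)=o_P(\lambda)$. So $a\ge z_0$ whp. Given $\hat\xi_n$ and the set of observations within that distance of the pivot, the remaining coordinates of $L$ are iid with the law of $X$ given $X<a$. On $\{a\ge z_0\}$, the conditional probability that one of them lies in $[a-t_n,a)$ is at most
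\[
\frac{mt_nf(z_0-1)}{F(z_0)}=O(t_n\lambda)=O\big((\log x)^{-1/2}\big),
\]
since $f(z-1)/\Fb(z)\to0$ as $z\to\infty$. Again $\Omega$ holds whp.

\smallskip
\noindent{\sf Part 4 - The lognormal law with $v>\log2$.} Choose $1<\theta<v/\log2$, and put $x=n^\theta$ and $b=n^{(\theta-1)/2}$. The observations are positive, so $\hat\xi_n\le\hat\nu_n$ and $\{\hat\xi_n\ge x\}\subset\{\hat\nu_n\ge x\}$. Both events have vanishing probability. The correlation of their indicators therefore tends to one as soon as $\P(\hat\xi_n\ge x\mid\hat\nu_n\ge x)\to1$.

Since $n\Fb(x)\to0$, the Beta integral in \eqref{eq:gain} gives $\P(\hat\nu_n\ge y\mid\hat\nu_n\ge x)\sim(\Fb(y)/\Fb(x))^{m+1}$, uniformly in $y\ge x$. This tends to one for $y=x+b$, because $nb(\log x)/x\to0$, and to zero for $y=2x$. So it suffices to work given $\hat\nu_n=y$, uniformly in $y\in[x+b,2x]$. Whp all $m$ lower observations are below $b$, since $n\Fb(b)\to0$. Whp some upper observation exceeds $2y$, since
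\[
m\,\Fb(2y)/\Fb(y)=n^{1-\theta(\log2)/v+o(1)}\to\infty .
\]
Then $m+1$ observations are at distance more than $x$ from the median, and $\hat\xi_n>x$.
\end{proof}

\subsection{The Spacings}

\begin{proof}[Proof of Theorem~\ref{th:spac}]
Lemmas~\ref{lem:centre} and~\ref{lem:far} give (A2) and (A3) for $V_n=\Delta_n$. We prove (A1) by a Bernstein--von Mises argument. The ranks are independent of the order statistics, so we may condition on the residuals $(X_i-\bar X_n)_i$ instead of $\Delta_n$.

Let $W_n=\sqrt n(q_n-q)$, and let $W_n'$ be a conditionally independent copy given the residuals. Given the sample, $W_n'-W_n$ has density proportional to $\Lambda_n(t)=\prod_if(X_i+t/\sqrt n)/f(X_i)$. Put $S_n=n^{-1/2}\sum_i(f'/f)(X_i)$. For each $t$, $\Lambda_n(t)-e^{tS_n-t^2I/2}\to0$ in probability \cite[Theorem 7.2]{vdV}. The sequence $\Lambda_n(t)$ is uniformly integrable, since its mean is at most one and its limit law has mean one. Dominated convergence, applied on events where $|S_n|$ is bounded, gives for every $M$
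\[
\int_{-M}^M\big|\Lambda_n(t)-e^{tS_n-t^2I/2}\big|\,dt\overset{P}{\longrightarrow}0 .
\]
The sequence $W_n'-W_n$ is tight, because $W_n'$ and $W_n$ have the same law. Hence the total variation distance between the conditional law of $W_n'$ and $\mathcal N(W_n+S_n/I,1/I)$ tends to zero in probability.

By the Bahadur representation, $(W_n,S_n)$ converges to a normal pair $(W,S)$ with $\Var W=p(1-p)/f(q)^2$, $\Var S=I$ and $\Cov(W,S)=-1$. Thus $Y=W+S/I$ is independent of $S$, and the law of $W$ given $Y$ is $\mathcal N(Y,1/I)$. This proves (A1), with $\rho^2=\Var Y/\Var W=1-e(p)$.
\end{proof}

\section{Proofs of Subsection~\ref{ssec:ls} and Section~\ref{sec:ex}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{th:ls}]
{\sf Part (a).} Lemma~\ref{lem:tv} gives (A1). We verify (A2) and (A3) for the vector of residuals $V=(X_i-\bar X_n)_i$. Let $(\log f)''\ge-\beta$, with $\beta>0$. Since $\hat q_n-\bar X_n$ is a function of $V$, the conditional density $\pi_V$ of $\hat q_n$ given $V$ is a translate of a multiple of $\prod_if(V_i+\cdot)$. So $(\log\pi_V)''\ge-n\beta$. With $u=(\log\pi_V)'(x)$,
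\[
1=\int\pi_V(x+t)\,dt\ge\pi_V(x)\sqrt{2\pi/(n\beta)}\;e^{u^2/(2n\beta)} .
\]
Hence $\pi_V\le\sqrt{n\beta}$ and $|\pi_V'|\le n\beta$. The density $\pi_n=\E\pi_V$ of $\hat q_n$ obeys the same bounds.

By $(G)$, $\hat q_n$ is a $(C/\sqrt n)$-Lipschitz function of a standard normal vector. The Gaussian isoperimetric inequality \cite{Bor} then gives $\Phi^{-1}(G_n(x+Ct/\sqrt n))\ge\Phi^{-1}(G_n(x))+t$ for $t\ge0$. So $\Gamma_n=G_n^{-1}\circ\Phi$ is $(C/\sqrt n)$-Lipschitz, and $\pi_n(\Gamma_n(z))\ge\sqrt n\,\phi(z)/C$. For $x=\Gamma_n(z)$ with $z>0$, Bayes' formula yields
\[
\E[r_n(x,V)\mid\hat q_n=x]=\frac{\E[\pi_V(x)r_n(x,V)]}{\pi_n(x)}\le C\sqrt\beta\,\frac{1-\Phi(z)}{\phi(z)}\le\frac{C\sqrt\beta}z .
\]
The left tail is treated in the same way, and (A3) follows.

Next, $\E[h(Z_n)\mid V]=\int h\,(\pi_V/\pi_n)\circ\Gamma_n\,d\gamma$. By the bounds above, $(\pi_V/\pi_n)\circ\Gamma_n$ is Lipschitz on $[-M,M]$, with a constant $C_M$ independent of $n$ and $V$. For $h$ as in (A2), the integral is therefore at most $C_M\delta\|h\|$ in absolute value. This proves (A2).

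\smallskip
\noindent{\sf Part (b).} Replacing $X$ by $-X$ if necessary, assume $c>0$. Fix $n>4/c^2$ and let $u\to\infty$. Put
\[
A=\{\bar X_n+c\hat\sigma_n>(c-2/\sqrt n)u\},\qquad B=\{\hat\sigma_n>u\}.
\]
For every $\eps>0$, the probability that two observations exceed $\eps u$ in absolute value is $o(\P(|X|>u))$. Both statistics are Lipschitz. At a sample with a single non-zero entry $y$, they equal $y/n+c|y|/\sqrt n$ and $|y|/\sqrt n$, respectively. Regular variation then gives $\P(A\cap B)\sim\P(B)\sim n\P(|X|>u\sqrt n)$ and
\[
\limsup_{u\to\infty}\frac{\P(A)}{\P(B)}\le\Big(\frac{c+1/\sqrt n}{c-2/\sqrt n}\Big)^\alpha .
\]
Taking the correlation of $\1_A$ and $\1_B$, we obtain
\[
R(\bar X_n+c\hat\sigma_n,\hat\sigma_n)\ge\Big(\frac{c-2/\sqrt n}{c+1/\sqrt n}\Big)^{\alpha/2},
\]
which tends to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lac}]
Smoothness, positivity and finiteness of the moments are clear. Condition $(I)$ follows from the joint convexity of $(a,b)\mapsto b^2/a$ and from $\sum_je^{-j!}(j!)^2<\infty$.

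Fix $n$ so large that $d=n-\lceil np\rceil+1\le n/2$, and fix a small $\eps>0$ depending on $n$. Put $a=j!$ and let $j\to\infty$. The $j$-th component of the mixture has weight $w\asymp e^{-a}$, and the number $N$ of observations drawn from it is binomial with parameters $n$ and $w$. Outside an event of probability $o(w^n)$, these $N$ observations are within $\eps a$ of $a$, and all the others are within $\eps a$ of $0$.

In that case $q_n>a/2$ if and only if $N\ge d$. Moreover, $n(n-1)\hat\sigma_n^2/a^2$ is within $1/3$ of the integer $N(n-N)$, so it exceeds $d(n-d)-1/2$ if and only if $d\le N\le n-d$. These two events and their intersection all have probability asymptotic to $\P(N=d)$, which tends to zero. The correlation of their indicators thus tends to one as $j\to\infty$.
\end{proof}

\end{document}
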